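# Sharp step size growth and last-iterate exponent of a modified subgradient extragradient algorithm for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The subgradient extragradient step of Yin and Liu has a damping factor $\delta$ and an adaptive step size, with parameter $\mu$, that may increase by summable amounts $p_n$. We determine how much growth the iteration of this step tolerates. Let $r=\sqrt{\delta(1-\mu)(2-\delta-\delta\mu)}$ and $\kappa^*=\frac{r}{1+r}\ln\min\{\mu^{-2},2/(\delta\mu)\}$. Consider solvable variational inequalities in Hilbert spaces whose operator is Lipschitz on the space and monotone on the feasible set. The increments $p_n=n^{-1}\exp\sqrt{\kappa\ln n}$ guarantee weak convergence if $\kappa<\kappa^*$, and can produce unbounded iterates if $\kappa>\kappa^*$. For summable increments, the residual of the last iterate is $O(n^{-r/(1+r)})$, and this exponent is optimal. The positive results extend to monotone Lipschitz-type equilibrium problems with $r/2$ in place of $r/(1+r)$. Under pseudomonotonicity alone, every nonsummable sequence of increments can cause divergence.

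**Keywords:** Subgradient extragradient method; Non-monotone step size; Last-iterate rate; Variational inequality; Equilibrium problem

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $f:H\times H\to\mathbb R$ vanishes on the diagonal of $C\times C$. The equilibrium problem [1] asks for

$$x^*\in C\quad\text{with}\quad f(x^*,y)\ge0\quad\forall y\in C.\tag{1.1}$$

Its solutions form the set $EP(f)$. When $f(x,y)=\langle Fx,y-x\rangle$, problem (1.1) is the variational inequality for $F$.

The extragradient method for (1.1) solves two convex programs over $C$ in each iteration [2]. The subgradient extragradient method replaces the second feasible set by a half-space [3, 4], and adaptive step sizes remove the need to know a Lipschitz constant [5]. Liu and Yang [6] let the step size increase by $p_n$ at iteration $n$, where $\sum p_n<\infty$. Yin and Liu [7] combine such a rule with a damped second step, inertia, viscosity and a fixed point step.

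Summability prevents a step size that is cut late in the run from recovering. It remains the hypothesis in recent work on related rules [8]. Other line-search-free adaptive methods use a different iteration [9, 10], and non-monotone extragradient steps have been combined with backtracking [11]. We know of no earlier determination of the growth that the rule in [7] tolerates.

An overlong step amplifies the current residual, so the question requires control of the last iterate. For the extragradient method with two projections onto $C$, the last residual of a monotone Lipschitz variational inequality is $O(n^{-1/2})$ [12, 13]. The hybrid proximal extragradient framework gives this rate for the best iterate [14, 15]. Neither result controls the last iterate of the half-space method.

Our results concern the iteration of the extragradient step of [7], stated below as Algorithm 3.1. The problems are solvable, Lipschitz or Lipschitz-type on $H$, and monotone or pseudomonotone on $C$.

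1. For monotone variational inequalities, $\kappa^*$ is the exact threshold for the increments $n^{-1}\exp\sqrt{\kappa\ln n}$. Thus $p_n=(\ln n)^k/n$ is always admissible, whereas $p_n=n^{-1+\epsilon}$ never is.
2. For the same problems and summable increments, the exact last-iterate exponent is $r/(1+r)$. It is largest at $\delta=1/(1+\mu)$, so suitable damping strictly improves the worst-case rate.
3. For pseudomonotone problems, summability cannot be weakened.
4. For monotone problems, $p_n\to0$ suffices if the step sizes are capped. Below the threshold, the inertial viscosity algorithm of [7] also converges strongly, provided its fixed point mapping is the identity and its viscosity weights are $O(1/n)$.

The positive statements hold for monotone bifunctions too, with smaller explicit constants. The main tool is Lemma 3.4, which bounds each squared residual by a polynomially small fraction of the sum of its recent predecessors.

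Section 2 collects definitions and known facts. Section 3 proves convergence and rates. Section 4 constructs the problems that show sharpness.

## 2 Preliminaries

We write $a_+=\max\{a,0\}$. The letters $M$ and $c$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Mb$.

**Definition 2.1** The bifunction $f$ is

- monotone on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;
- pseudomonotone on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$;
- Lipschitz-type on $H$ with constant $L>0$ if
$$f(x,z)-f(x,y)-f(y,z)\le\tfrac L2\left(\|x-y\|^2+\|y-z\|^2\right)\quad\forall x,y,z\in H.$$

**Lemma 2.1** [16] Let $\varphi$ be convex and continuous, and let $y$ minimize $\varphi+\frac12\|\cdot-w\|^2$ over a closed convex set $K$. Then $\varphi(x)-\varphi(y)\ge\langle w-y,x-y\rangle$ for all $x\in K$.

**Lemma 2.2** (Opial) [16] Let $K\subset H$ be nonempty. If $\|w_n-x\|$ converges for every $x\in K$, and all weak cluster points of $\{w_n\}$ lie in $K$, then $\{w_n\}$ converges weakly to a point of $K$.

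**Lemma 2.3** [17] Suppose $0\le A_{n+1}\le(1-\alpha_n)A_n+\alpha_nB_n+\pi_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\limsup B_n\le0$, $\pi_n\ge0$ and $\sum\pi_n<\infty$. Then $A_n\to0$.

The next definition and lemma adapt the $\varepsilon$-enlargement and its transportation formula [18] to bifunctions.

**Definition 2.2** A *certificate* is a triple $(y,v,\varepsilon)\in C\times H\times\mathbb R$ such that $f(x,y)+\langle v,x-y\rangle\le\varepsilon$ for all $x\in C$.

**Lemma 2.4** Let each $f(x,\cdot)$ be convex. Every certificate has $\varepsilon\ge0$. Given certificates $(\bar y,\bar v,\bar\varepsilon)$ and $(y,v,\varepsilon)$, define their *average with weight* $b\in[0,1]$ by

$$(y^+,v^+,\varepsilon^++\langle v^+,y^+\rangle)=(1-b)(\bar y,\bar v,\bar\varepsilon+\langle\bar v,\bar y\rangle)+b(y,v,\varepsilon+\langle v,y\rangle).$$

Then $(y^+,v^+,\varepsilon^+)$ is a certificate.

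**Proof** For the first claim take $x=y$. For the second, write the defining inequality as $f(x,y)+\langle v,x\rangle\le\varepsilon+\langle v,y\rangle$. Its left side is convex in $(y,v)$. ∎

## 3 The convergence of the algorithm

**Condition (A):**

(A1) $f$ is monotone on $C$, and $EP(f)\neq\varnothing$;

(A2) $f(x,\cdot)$ is convex and continuous on $H$ for each $x\in H$;

(A3) $f(\cdot,y)$ is norm upper semicontinuous on $C$ for each $y\in C$;

(A4) $f$ is Lipschitz-type on $H$ with constant $L$.

In the *variational case*, $f(x,y)=\langle Fx,y-x\rangle$ with $F$ being $L$-Lipschitz on $H$. Then (A2)–(A4) hold automatically.

Under (A), we have Minty's characterization

$$EP(f)=\{y\in C:\ f(x,y)\le0\ \ \forall x\in C\}.\tag{3.1}$$

One inclusion follows from monotonicity. For the other, convexity gives $f(y+\theta(x-y),x)\ge0$ for $0<\theta\le1$, and we let $\theta\to0$. Hence $EP(f)$ is closed and convex, and $(x^*,0,0)$ is a certificate for each solution $x^*$.

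**Algorithm 3.1**

(Step 0) Fix $w_1\in H$, $\mu\in(0,1)$, $\delta\in(0,1]$, $\lambda_1>0$, numbers $p_n\ge0$ and a cap $\bar\lambda\in[\lambda_1,\infty]$.

(Step 1) Let $y_n=\arg\min\{\lambda_nf(w_n,y)+\frac12\|y-w_n\|^2:y\in C\}$.

(Step 2) Take $\varsigma_n\in\partial_2f(w_n,y_n)$ such that $w_n-\lambda_n\varsigma_n-y_n$ is normal to $C$ at $y_n$. Put

$$T_n=\{x:\langle w_n-\lambda_n\varsigma_n-y_n,x-y_n\rangle\le0\},$$
$$z_n=\arg\min\{\delta\lambda_nf(y_n,z)+\tfrac12\|z-w_n\|^2:z\in T_n\}.$$

(Step 3) Put $s_n^2=\|w_n-y_n\|^2+\|z_n-y_n\|^2$ and $\Delta_n=f(w_n,z_n)-f(w_n,y_n)-f(y_n,z_n)$. Set

$$\lambda_{n+1}=\min\left\{\frac{\mu s_n^2}{2\Delta_n},\ \lambda_n+p_n,\ \bar\lambda\right\},$$

omitting the first entry if $\Delta_n\le0$.

(Step 4) Set $w_{n+1}=z_n$ and repeat from Step 1.

With $\bar\lambda=\infty$, Steps 1–3 are those of [7]. Define

$$r=\sqrt{\delta(1-\mu)(2-\delta-\delta\mu)}\in(0,1),\qquad \nu=\frac{r}{2\delta(1-\mu)}\ge\frac12,\qquad \rho=\min\left\{\ln\frac1\mu,\ \frac12\ln\frac2{\delta\mu}\right\},$$

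$$\beta=\begin{cases}2r/(1+r)&\text{in the variational case},\\ r&\text{otherwise},\end{cases}\qquad\gamma=\frac\beta{2\nu}.$$

In the variational case, $\beta\rho=\kappa^*$.

Step 3 and (A4) give $\lambda_n\ge\underline\lambda:=\min\{\lambda_1,\mu/L\}$. We use the notation

$$t_n=\delta\lambda_n,\qquad\mu_n=\mu\lambda_n/\lambda_{n+1},\qquad\ell_n=\ln(\lambda_n/\underline\lambda)\ge0,$$
$$u_n=w_n-z_n,\qquad v_n=u_n/t_n,\qquad h_n=\tfrac12(w_n+z_n)-y_n,\qquad d_n=h_n+\nu u_n,$$
$$\varepsilon_n=\langle v_n,z_n-y_n\rangle-f(y_n,z_n),\qquad D_n=2\langle u_n,h_n\rangle-2t_n\varepsilon_n.$$

Within a single iteration we drop the index, except on $\mu_n$. Note that $s^2=2\|h\|^2+\frac12\|u\|^2$. For real $m$, let

$$\begin{aligned}Q_m(u,h)&=(1-\delta)\langle w-y,z-y\rangle-\|z-y\|^2+\tfrac{\delta m}2s^2\\&=\langle u,h\rangle-\delta(1-m)\|h\|^2-\tfrac{2-\delta-\delta m}4\|u\|^2.\end{aligned}\tag{3.2}$$

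In particular,

$$Q_\mu=\langle u,h\rangle-\tfrac r{2\nu}(\|h\|^2+\nu^2\|u\|^2)=(1+r)\langle u,h\rangle-\tfrac r{2\nu}\|d\|^2.\tag{3.3}$$

Lemmas 3.1–3.3 use only Steps 1–3, so they hold for arbitrary points $w_n$. Condition (A) is assumed throughout this section.

**Lemma 3.1**

(i) $(y_n,v_n,\varepsilon_n)$ is a certificate, and $0\le t_n\varepsilon_n\le Q_{\mu_n}(u_n,h_n)$.

(ii) $\|z_n-x\|^2\le\|w_n-x\|^2-D_n+2t_nf(y_n,x)$ for all $x\in C$.

(iii) $D_n\ge\delta(1-\mu_n)s_n^2$ and $D_n\ge\gamma\|d_n\|^2-(\mu_n-\mu)_+s_n^2$.

(iv) If $w_n\rightharpoonup\bar x$ and $(1+\mu_n)s_n^2\to0$ along a subsequence, then $\bar x\in EP(f)$.

**Proof** We begin as in [7, Lemma 3.2]. For $x\in T_n\supset C$, the subgradient inequality and Lemma 2.1 give

$$\lambda\big(f(w,x)-f(w,y)\big)\ge\langle w-y,x-y\rangle,\tag{3.4}$$
$$f(y,x)\ge\langle v,x-y\rangle-\varepsilon.\tag{3.5}$$

By (3.5) and monotonicity, $(y,v,\varepsilon)$ is a certificate. Step 3 gives $2\lambda\Delta\le\mu_ns^2$. Hence (3.4) at $x=z$ yields $\lambda f(y,z)\ge\langle w-y,z-y\rangle-\mu_ns^2/2$, which proves (i).

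Part (ii) follows from (3.5) and the identity $\|z-x\|^2=\|w-x\|^2-2\langle u,h\rangle+2\langle u,x-y\rangle$.

By (i), $D\ge2\langle u,h\rangle-2Q_{\mu_n}$. The right side equals both

$$\delta(1-\mu_n)s^2+(1-\delta)\|u\|^2\quad\text{and}\quad\tfrac r\nu(\|h\|^2+\nu^2\|u\|^2)-\delta(\mu_n-\mu)s^2.$$

This proves (iii) with $\beta=r$.

In the variational case, $z=P_{T_n}(w-tFy)$. Either $v=Fy$, or $v-Fy$ is normal to the boundary of $T_n$ and this boundary contains $y$ and $z$. In both cases $\varepsilon=0$, so $D=2\langle u,h\rangle$. Now $Q_{\mu_n}\ge0$ and (3.3) give $(1+r)D\ge\frac r\nu\|d\|^2-\delta(\mu_n-\mu)s^2$. This proves (iii) with $\beta=2r/(1+r)$.

In (iv), we have $y_n\rightharpoonup\bar x$, $v_n\to0$ and $\varepsilon_n\to0$. The certificate inequality and weak lower semicontinuity give $f(x,\bar x)\le0$ on $C$. Apply (3.1). ∎

The next lemma shows that a large amplification forces a definite cut in the step size. Fix $\eta\in(0,\rho)$ and put

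$$a_n=\begin{cases}0,&\mu_n\le e^{-\eta},\\1,&e^{-\eta}<\mu_n\le2e^{-\eta}/\delta,\\2,&\mu_n>2e^{-\eta}/\delta.\end{cases}$$

By the definition of $\rho$,

$$\ell_n-\ell_{n+1}\ge a_n(\rho-\eta)\quad\text{whenever }a_n\ge1.\tag{3.6}$$

**Lemma 3.2** Suppose a certificate $(\bar y,\bar v,\bar\varepsilon)$ satisfies $\|w_n-\bar y\|\le S$, $t_n\|\bar v\|\le S$ and $t_n\bar\varepsilon\le S^2$. Then $s_n\le Me^{a_n\ell_n}S$, where $M$ depends only on $\mu,\delta,\eta$.

**Proof** We may assume $S>0$. Lemma 3.1(ii) at $x=\bar y$ and the certificate inequality at $x=y$ give

$$\delta(1-\mu_n)s^2\le D\le3S^2+2S(s+S).$$

This settles the case $a_n=0$.

Next we show that, in every case,

$$\|w-y\|\le M(1+\lambda L)S.\tag{3.7}$$

Assume $R:=\|y-\bar y\|>S$, since otherwise (3.7) is clear. Let $x\in[\bar y,y]$ satisfy $\|x-\bar y\|=S$. By (3.4), convexity and (A4),

$$R^2-SR\le\lambda\big(f(w,\bar y)-f(w,y)\big)\le\frac{\lambda R}S\big(f(w,\bar y)-f(w,x)\big)\le\frac{\lambda R}S\Big(f(x,\bar y)+\tfrac52LS^2\Big).$$

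Since $f(x,\bar y)\le2S^2/t$, we obtain (3.7).

If $a_n=1$, then $Q_{\mu_n}\ge0$ gives

$$(1-e^{-\eta})\|z-y\|^2\le\|w-y\|\|z-y\|+\|w-y\|^2.$$

Thus $s\le M\|w-y\|$.

For $a_n=2$, suppose $\|z-y\|>\|w-y\|$. Convexity, (A4) and (3.4) at $x=y+\theta(z-y)$, with $0<\theta\le1$, give

$$\theta\lambda f(y,z)\ge\lambda f(y,x)\ge\theta\langle w-y,z-y\rangle-\tfrac{\lambda L}2\big(\|w-y\|^2+\theta^2\|z-y\|^2\big).$$

Divide by $\theta$ and take $\theta=\|w-y\|/\|z-y\|$, or let $\theta\to0$ if $w=y$. Together with $\varepsilon\ge0$, this gives $\|z-y\|\le(1+\lambda L)\|w-y\|$.

Finally, $1+\lambda L\le2e^{\ell_n}$, so (3.7) completes both remaining cases. ∎

We now introduce an energy. For a point $w$, a certificate $(\bar y,\bar v,\bar\varepsilon)$ and numbers $\tau,t>0$, put $b=t/\tau$, $q=\tau\bar v$ and

$$E(\tau)=2\tau\big(\bar\varepsilon-\langle\bar v,w-\bar y\rangle\big)-\tau^2\|\bar v\|^2,\qquad W=w-\bar y+\big(\tau+(\nu-\tfrac12)t\big)\bar v,$$

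$$\Phi(\tau,t)=E(\tau)+G\|W\|^2,\qquad G=2\gamma(1/b-1-\nu).$$

The certificate will be a moving average of past iterations, and $\tau$ will be the length of its memory. Shortening the memory at the right speed makes the energy decrease.

**Lemma 3.3** There are $b_0\in(0,1)$ and $M$, depending only on $\gamma,\nu$, with the following properties. For $b\le b_0$,

$$\Phi\asymp\tau\bar\varepsilon+\|q\|^2+\|W\|^2/b,\qquad|t\,\partial_t\Phi|\le M\Phi.\tag{3.8}$$

Moreover, let $w=w_n$, $t=t_n$ and $\tau'=\tau+t^2/(2\gamma\tau)$. Let $\Phi^+$ be the energy at $z_n$ for the average of $(\bar y,\bar v,\bar\varepsilon)$ and $(y_n,v_n,\varepsilon_n)$ with weight $b$. Then

$$\Phi^+(\tau,t)\le(1-2\nu b^2+Mb^3)\,\Phi(\tau',t)+(\mu_n-\mu)_+s_n^2,\tag{3.9}$$
$$\Phi^+(\tau,t)\le(1-b/2)\,\Phi(\tau',t)+b\|q\|^2+M(1+\mu_n)s_n^2.\tag{3.10}$$

**Proof** In this proof, $W,q,G$ refer to the pair $(\tau,t)$. Eliminating $w-\bar y$, we find

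$$E(\theta\tau)=2\theta\tau\bar\varepsilon-2\theta\langle W,q\rangle+\big(2\theta-\theta^2+(2\nu-1)\theta b\big)\|q\|^2.\tag{3.11}$$

At $\theta=1$ this gives the equivalence in (3.8). Differentiation then gives the second part of (3.8), and also $|\tau\partial_\tau\Phi|\le Mb^{-1/2}\Phi$.

The affine function $x\mapsto\varepsilon-\langle v,x-y\rangle$ of an averaged certificate is the average of the two affine functions. Using this, $z=w-u$ and $\tau\bar v^+=(\tau-t)\bar v+u$, we obtain

$$E^+(\tau)=E(\tau-t)-D,\qquad W^+=(1-b)W+bd.\tag{3.12}$$

Maximization over $d$ shows that $G\|W^+\|^2-\gamma\|d\|^2\le G_1\|W\|^2$, where

$$G_1=\frac{G(1-b)^2}{1-Gb^2/\gamma}=G\big(1-(1+2\nu)b^2+O(b^3)\big).$$

By Lemma 3.1(iii),

$$\Phi^+(\tau,t)\le E(\tau-t)+G_1\|W\|^2+(\mu_n-\mu)_+s^2.$$

Replacing $\tau$ by $\tau'$ replaces $G$ by $G+b$ and $W$ by $W+b^2q/(2\gamma)$. Expand

$$(1-2\nu b^2)\Phi(\tau',t)-E(\tau-t)-G_1\|W\|^2$$

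by (3.11), with $\theta=1+b^2/(2\gamma)$ and $\theta=1-b$. The coefficients are:

| Term | Coefficient |
|---|---|
| $2\tau\bar\varepsilon$ | $b+O(b^2)$ |
| $\Vert W\Vert^2$ | $(1-2\nu b^2)(G+b)-G_1=(2\gamma+1)b+O(b^2)$ |
| $\langle W,q\rangle$ | $(-2+2b+O(b^2))+2(1-b)=O(b^2)$ |
| $\Vert q\Vert^2$ | $(1-2\nu b^2)(1+(2\nu-1)b+O(b^3))-(1+(2\nu-1)b-2\nu b^2)=O(b^3)$ |

For small $b$, Young's inequality bounds the expression below by $-Mb^3\|q\|^2\ge-Mb^3\Phi(\tau',t)$. This proves (3.9).

For (3.10), combine (3.12) with $-D\le\mu_ns^2$ and

$$E(\tau-t)=(1-b)E(\tau)+b(1-b)\|q\|^2,\qquad G\|W^+\|^2\le(1-b)G\|W\|^2+2\gamma\|d\|^2.$$

It remains to note that the bound on $\tau\partial_\tau\Phi$ gives $\Phi(\tau,t)\le(1+Mb^{3/2})\Phi(\tau',t)$. ∎

**Lemma 3.4** Let $k\ge1$, $N>3k$ and $\sum_{n=N-3k}^Np_n\le\underline\lambda$. Put

$$\ell=\max_{n\le N+1}\ell_n,\qquad\Sigma=\sum_{n=N-3k}^{N-1}s_n^2,\qquad\Theta=\exp\left(\frac{\ell^2}{\rho-\eta}+M(\ell+1)\right).$$

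(i) If $w_{n+1}=z_n$ for $N-3k\le n<N$, then

$$(1+\mu_N)s_N^2\le\Theta\,k^{-\beta}\,\Sigma.$$

(ii) If only $\|w_{n+1}-z_n\|\le\epsilon$ for these $n$, then for every $\beta'\in(0,\beta)$,

$$(1+\mu_N)s_N^2\le\Theta\,k^{-\beta'}(\Sigma+k^2\epsilon^2).$$

The constant $M$ depends only on $\mu,\delta,\eta$ and, in (ii), on $\beta'$.

**Proof** Let $I=\{N-3k,\dots,N\}$, $V=\sum_I|\ell_{n+1}-\ell_n|$ and $P=\sum_Ia_n\ell_n$. Write $X\lesssim Y$ for $X\le Me^{MV}Y$. With $t^*=\max_It_n$, we have $t^*\lesssim t_n$ and $\mu_n\lesssim1$ on $I$.

Define, backwards in $n$,

$$\tau_N=t^*/b_0,\qquad\tau_n=\tau_{n+1}+\frac{t_n^2}{2\gamma\tau_{n+1}},\qquad b_n=\frac{t_n}{\tau_{n+1}}.$$

Then $\tau_n^2-\tau_{n+1}^2\asymp t_n^2$ and $b_n^3\le Mt^*(1/\tau_{n+1}-1/\tau_n)$. Consequently,

$$(N-n)^{-1/2}\lesssim b_n\lesssim(N-n)^{-1/2},\qquad\sum b_n^3\le M.\tag{3.13}$$

**Step 1.** We find an early index with small energy.

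Choose $n_0\in[N-3k,N-2k)$ with $s_{n_0}^2\le\Sigma/k$. Start at $n_0$ with the certificate $(y_{n_0},v_{n_0},\varepsilon_{n_0})$. To pass from $n$ to $n+1$, average the current certificate with $(y_n,v_n,\varepsilon_n)$, using weight $b_n$. Let $\Phi_n$ and $q_n$ correspond to the current certificate, the point $w_n$ and the pair $(\tau_n,t_n)$.

By (3.8) and Lemma 3.1(i), $\|q_{n_0}\|^2\lesssim\Sigma$ and $\Phi_{n_0}\lesssim\sqrt k\,\Sigma$. Convexity and $\tau_{n+1}\le\tau_n$ give

$$\|q_{n+1}\|^2\le(1-b_n)\|q_n\|^2+\|u_n\|^2/b_n.$$

Summing over $n_0\le n<N-k$, we get $\sum b_n\|q_n\|^2\lesssim\sqrt k\,\Sigma$. By (3.8) and (3.10),

$$\Phi_{n+1}\le e^{M|\ell_{n+1}-\ell_n|}\Big[(1-b_n/2)\Phi_n+b_n\|q_n\|^2+M(1+\mu_n)s_n^2\Big].$$

Divide by the accumulated exponential factors, whose product is at most $e^{MV}$, and sum over the same range. This gives $\sum b_n\Phi_n\lesssim\sqrt k\,\Sigma$. Since $\sqrt k\lesssim\sum b_n$, some $n_1<N-k$ satisfies $\Phi_{n_1}\lesssim\Sigma$.

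**Step 2.** We propagate this bound to $N$.

Lemma 3.2 and (3.8) give $s_n^2\le Me^{2a_n\ell_n}\Phi_n$. We also have

$$(\mu_n-\mu)_+\le e^{|\ell_{n+1}-\ell_n|}-1,\qquad(\tau_{n+1}/\tau_n)^{2\beta}=1-2\nu b_n^2+O(b_n^4).$$

Hence (3.8) and (3.9) imply

$$\Phi_{n+1}\le(\tau_{n+1}/\tau_n)^{2\beta}\exp\big(M|\ell_{n+1}-\ell_n|+Mb_n^3+2a_n\ell_n\big)\Phi_n.$$

Multiply these inequalities from $n_1$ to $N-1$, and apply Lemma 3.2 at $N$. Since $(\tau_N/\tau_{n_1})^2\lesssim1/k$, we obtain

$$(1+\mu_N)s_N^2\lesssim e^{2P}k^{-\beta}\Sigma.\tag{3.14}$$

**Step 3.** We estimate $V$ and $P$.

The total increase of $\ell_n$ over $I$ is at most $\sum_Ip_n/\underline\lambda\le1$. Thus $V\le\ell+2$ and $\sum_I(\ell_n^2-\ell_{n+1}^2)_+\le\ell^2+2\ell$. By (3.6) and $\ell_{n+1}\ge0$,

$$2a_n\ell_n\le\frac{(\ell_n^2-\ell_{n+1}^2)_+}{\rho-\eta}+2|\ell_{n+1}-\ell_n|.$$

Summing and substituting in (3.14) proves (i).

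**Step 4.** We allow perturbations $o_n=w_{n+1}-z_n$.

Fix a small $\theta>0$. Use $\gamma'=(1-\theta)\gamma$ in place of $\gamma$ in the energy and in the definition of $\tau_n$. Evaluating $\Phi^+$ at $w_{n+1}$ changes (3.12) in two ways: $d$ becomes $d+o_n/b$, and $E^+$ gains the term $-2\langle o_n,q^+\rangle$. We have

$$\gamma'\|d+o_n/b\|^2\le\gamma\|d\|^2+M\epsilon^2/b^2,\qquad2\epsilon\|q^+\|\le\theta b^2\Phi^++M\epsilon^2/b^2.$$

Therefore (3.9) and (3.10) hold with left side $(1-\theta b^2)\Phi^+$ and an extra term $M\epsilon^2/b^2$ on the right.

In Step 1, the factor $1-b_n/2$ becomes at most $1-b_n/3$, and the extra terms total $\lesssim k^2\epsilon^2$. Hence $\Phi_{n_1}\lesssim\Sigma+k^2\epsilon^2$.

In Step 2, the exponent becomes $\beta''=(2\nu-\theta)\gamma'$, which exceeds $\beta'$ for small $\theta$. By (3.13), the extra terms contribute

$$\lesssim e^{2P}\epsilon^2\sum_{i\le3k}i^{1-\beta''}\lesssim e^{2P}k^{2-\beta''}\epsilon^2.$$

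Step 3 is unchanged, and (ii) follows. ∎

**Condition (B):** One of the following holds.

(B1) $\sum p_n<\infty$.

(B2) $p_n\le n^{-1}\exp\sqrt{\kappa\ln n}$ for all large $n$, where $0<\kappa<\beta\rho$.

(B3) $\bar\lambda<\infty$ and $p_n\to0$.

**Theorem 3.1** Under (A) and (B), the sequence $\{w_n\}$ of Algorithm 3.1 converges weakly to a point of $EP(f)$. Moreover, with $R=\operatorname{dist}(w_1,EP(f))$:

- under (B1), $s_n\le MR\,n^{-\beta/2}$;
- under (B2), $s_n\le MR\,n^{-\sigma/2}$ for each $\sigma\in(0,\beta-\kappa/\rho)$.

Here $M$ depends only on $L$, the parameters of the algorithm and $\sigma$.

**Proof** Let

$$\mathcal B=\{n:\mu_n>(1+\mu)/2\},\qquad c_0=\delta(1-\mu)/2,\qquad\pi_n=\mathbf 1_{\mathcal B}(n)\mu_ns_n^2.$$

For $x^*\in EP(f)$, Lemma 3.1 gives

$$\|z_n-x^*\|^2+c_0s_n^2\le\|w_n-x^*\|^2+\pi_n.\tag{3.15}$$

Take $x^*$ nearest to $w_1$, and put $\Gamma_N=\|w_N-x^*\|^2+c_0\sum_{n<N}s_n^2$. Then $\Gamma_{N+1}\le\Gamma_N+\pi_N$.

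We use two observations. First, each index in $\mathcal B$ lowers $\ell_n$ by a fixed positive amount, whereas $\ell_{n+1}-\ell_n\le p_n/\underline\lambda$ always. Second, Lemma 3.2 with the certificate $(x^*,0,0)$ gives

$$(1+\mu_n)s_n^2\le Me^{5\ell_n}\Gamma_n.\tag{3.16}$$

This controls any fixed number of initial iterations.

**Step 1.** Assume (B1). Then $\ell_n$ and the cardinality of $\mathcal B$ are bounded in terms of the parameters. By (3.16), $\Gamma_N\le MR^2$. Lemma 3.4(i), with $k=\lfloor N/6\rfloor$ and $N$ large, gives the stated rate.

**Step 2.** Assume (B2). Then

$$\sum_{n\le N}p_n\le\exp\big((1+o(1))\sqrt{\kappa\ln N}\big)=N^{o(1)}.$$

Hence $\mathcal B$ has at most $N^{o(1)}$ elements up to $N$, and

$$\sum_{N\in\mathcal B}N^{-\theta}<\infty\quad\forall\theta>0.\tag{3.17}$$

For large $N$, Lemma 3.4 applies with $k=\lfloor N^{1-\eta}\rfloor$ and $\Theta\le N^{\kappa/(\rho-\eta)+o(1)}$. Choosing $\eta$ small gives

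$$(1+\mu_N)s_N^2\le MN^{-\sigma}\Gamma_N.$$

Thus $\Gamma_{N+1}\le(1+M\mathbf 1_{\mathcal B}(N)N^{-\sigma})\Gamma_N$. By (3.17), $\Gamma_N\le MR^2$. The stated rate and $\sum\pi_n<\infty$ follow.

**Step 3.** Assume (B3). Now $\Theta$ is bounded. For fixed $k$, the hypothesis of Lemma 3.4 holds for all $N\ge N_0(k)$. Any $3k$ consecutive indices beyond $N_0$ contain at most $M$ elements of $\mathcal B$, with $M$ independent of $k$. Therefore

$$\sum_{n=N_0}^N\pi_n\le Mk^{-\beta}\sum_{n\le N}s_n^2.$$

Choose $k$ with $Mk^{-\beta}\le c_0/2$. Summing (3.15) shows that $\sum s_n^2$ and $\sum\pi_n$ are finite.

**Step 4.** In all three cases, $\sum(s_n^2+\pi_n)<\infty$. By (3.15), the distance from $w_n$ to each solution converges. Also $(1+\mu_n)s_n^2\le2s_n^2+\pi_n\to0$. Lemmas 3.1(iv) and 2.2 finish the proof. ∎

**Remark 3.1** Taking $p_n=0$, $\delta=1$ and $\mu=\lambda_1L<1$ gives the constant-step method of [3]. Its last residual is therefore $O(n^{-(1-\mu)/(2-\mu)})$. The sharpness proved in Section 4 concerns the adaptive rule, where $L$ is not tied to $\mu/\lambda_1$.

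The next theorem covers the algorithm of [7] when its fixed point mapping is the identity. The inertial rule there ensures $\|w_n-x_n\|=o(\alpha_n)$.

**Theorem 3.2** Assume (A) and (B2). Let $g:H\to H$ be a contraction, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n=O(1/n)$ and $\sum\alpha_n=\infty$. Replace Step 4 by

$$x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)z_n,$$

where the points $w_n$ satisfy $\|w_n-x_n\|=o(\alpha_n)$. Then $x_n$ converges strongly to the point $x^*=P_{EP(f)}g(x^*)$.

**Proof** Let $\kappa_0<1$ be the contraction constant. Constants may now depend on the run. Inequalities (3.15) and (3.17) remain valid.

**Step 1.** We prove boundedness. By (3.15),

$$\|x_{n+1}-x^*\|\le\big(1-(1-\kappa_0)\alpha_n\big)\|x_n-x^*\|+M\alpha_n+\sqrt{\pi_n}.$$

For a sufficiently large $R_0\ge1$, induction gives $\|x_n-x^*\|\le Z_n:=R_0+\sum_{i<n}\sqrt{\pi_i}$.

For $n<N$, the points $w_n,z_n,g(x_n)$ lie within $MZ_N$ of $x^*$. Hence $\|w_{n+1}-z_n\|\le MZ_N/n$. Summing (3.15) over the window with $k=\lfloor N^{1-\eta}\rfloor$ gives $\Sigma\le MZ_N^2$.

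Lemma 3.4(ii), with $\eta$ small and $\beta'$ close to $\beta$, now yields $\pi_N\le M\mathbf 1_{\mathcal B}(N)N^{-\sigma}Z_N^2$ for some $\sigma>0$. By (3.17), $Z_N$ is bounded. Thus $\{x_n\}$ is bounded and $\sum\pi_n<\infty$.

**Step 2.** The usual viscosity estimate and (3.15) give

$$\begin{aligned}\|x_{n+1}-x^*\|^2&\le\alpha_n\kappa_0\|x_n-x^*\|^2+(1-\alpha_n)\|z_n-x^*\|^2+2\alpha_n\langle g(x^*)-x^*,x_{n+1}-x^*\rangle\\&\le\big(1-(1-\kappa_0)\alpha_n\big)\|x_n-x^*\|^2+\alpha_nB_n+\pi_n,\end{aligned}$$

where

$$B_n=2\langle g(x^*)-x^*,x_{n+1}-x^*\rangle-c_0(1-\alpha_n)s_n^2/\alpha_n+o(1).$$

Along any subsequence with $B_n\ge0$, we have $s_n\to0$ and $x_{n+1}-w_n\to0$. By Lemma 3.1(iv), the weak cluster points of $x_{n+1}$ along this subsequence are solutions. The projection inequality for $x^*$ then gives $\limsup B_n\le0$. Apply Lemma 2.3. ∎

## 4 Examples showing sharpness

In this section, $\bar\lambda=\infty$ and $\beta=2r/(1+r)$. We first prescribe a trajectory and its step sizes, and then construct an operator that generates them.

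Fix $\eta\in(0,1/2)$. For a prescribed sequence $\{\lambda_n\}$, we say that the index $n$ has

- type 0 if $\mu/2\le\mu_n\le\mu$;
- type 1 if $\lambda_n\ge1$ and $\mu_n=1+\eta$;
- type 2 if $\lambda_n\ge1$ and $\mu_n=\frac2\delta\big(1-\frac1{4\lambda_n^2}\big)$.

An *orbit* of a mapping $A:H_0\to H_0$ consists of points satisfying $\hat w_{n+1}=\hat w_n-t_nA\hat y_n$. We define $\hat u_n,\hat h_n,\hat s_n$ as before, with $\hat z_n=\hat w_{n+1}$.

**Lemma 4.1** Suppose that $\inf\lambda_n>0$, that $\lambda_{n+1}\le\lambda_n+p_n$, and that every index has one of the three types. Let $A$ be a Lipschitz mapping on a Hilbert space $H_0$, with an orbit such that

$$0<\hat s_{n+1}\le M\hat s_n,\qquad\hat Q_n:=Q_{\mu_n}(\hat u_n,\hat h_n)\ge c\hat s_n^2.$$

Put $H=H_0\oplus l^2\oplus l^2$ and $C=H_0\oplus l^2\oplus\{0\}$. Then there are a Lipschitz mapping $F:H\to H$ and a run of Algorithm 3.1 with step sizes $\lambda_n$ such that:

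(i) on $C$, the bifunction is $f((x,a,0),(x',a',0))=\langle Ax,x'-x\rangle$;

(ii) the distances $\zeta_n=\operatorname{dist}(w_n,C)$ satisfy $\zeta_n\ge c\hat s_n$, and $\zeta_{n+1}\asymp\lambda_n^m\zeta_n$ at indices of type $m$.

**Proof** Set $\zeta_1=\hat s_1$. Define positive numbers $\xi_n,\zeta_{n+1}$ by

$$\Big(1-\frac{\delta\mu_n}2\Big)\zeta_{n+1}^2=\hat Q_n+\frac{\delta\mu_n}2\zeta_n^2+\delta(\mu_n-1)\xi_n^2,\tag{4.1}$$

with $\xi_n=\zeta_{n+1}$ for type 0 and $\xi_n=\lambda_n\zeta_n$ for types 1 and 2. In every case, $\zeta_{n+1}\ge c\hat s_n\ge c'\hat s_{n+1}$. Thus $0<\hat Q_n\le M\zeta_n^2$, and (4.1) gives $\zeta_{n+1}\asymp\lambda_n^m\zeta_n$.

Let $\{e_n\}$ be the standard basis of $l^2$. Put

$$w_n=(\hat w_n,0,\zeta_ne_n),\qquad y_n=(\hat y_n,\xi_ne_n,0),$$

$$F_n=\frac1{\zeta_n}\left(\frac{w_n-y_n}{\lambda_n}-(A\hat w_n,0,0)\right),\qquad F_n'=\frac{(0,0,\zeta_ne_n-\zeta_{n+1}e_{n+1})}{t_n\xi_n}.$$

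Both sequences $F_n,F_n'$ are bounded. This follows from the estimates just obtained and from $\|A\hat w_n\|\le\|A\hat y_n\|+M\hat s_n\le M\hat s_n$. Define

$$F(x,a,b)=(Ax,0,0)+\sum_n\frac{b_n^2}{\|b\|}F_n+\sum_n\frac{a_n^2}{\|a\|}F_n',$$

where a sum is zero when its denominator vanishes. Differentiation shows that the first sum is Lipschitz with constant $3\sup\|F_n\|$, and similarly for the second. Since $F_n'\perp C$, part (i) holds.

By construction, $w_n-\lambda_nF(w_n)=y_n\in C$. Hence $T_n=H$ and $z_n=w_n-t_nF(y_n)=w_{n+1}$. These identities and (3.2) give

$$Q_{\mu_n}(u_n,h_n)=\delta\big(\mu_ns_n^2/2-\lambda_n\Delta_n\big).$$

Adding the orthogonal contributions to $Q_{\mu_n}$, we see from (4.1) that the left side is zero. Therefore $\Delta_n>0$ and $\mu s_n^2/(2\Delta_n)=\lambda_{n+1}$. Step 3 returns the prescribed value. ∎

**Lemma 4.2** Let $\beta<\beta'<1$ and $N_j=8^j$ for $j\ge j_0\ge1$. Suppose that $\inf\lambda_n>0$, that $\lambda_{n+1}\le2\lambda_n$, and that

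$$\lambda_n=\max_{i\le6N_j}\lambda_i\quad\text{for }2N_j\le n\le6N_j.$$

Then a bounded skew-adjoint operator on a separable real Hilbert space has an orbit satisfying

$$0<\hat s_{n+1}\le M\hat s_n,\qquad Q_\mu(\hat u_n,\hat h_n)\ge c\hat s_n^2,\qquad\hat s_{6N_j}\ge cN_j^{-\beta'/2}/j.$$

The constants depend only on $\mu,\delta,\beta'$.

**Proof** We construct one block for each $N=N_j$. Small constants $\omega_0,\epsilon$ and a large integer $k_0$ will be chosen independently of $j$.

**Step 1.** We describe the dynamics of a block.

Take the complex space $L^2([\epsilon N^{-1/2},\omega_0],\,\omega^{-1-2\beta'}d\omega)$, regarded as a real space. Let $A$ be multiplication by $i\omega/t_{6N}$, and put $\omega_n=\omega t_n/t_{6N}$ for $n\ge1$. For a real function $\chi_n(\omega)$, the formulas

$$\hat y_n=\frac{\hat w_n}{1+i\omega_n(\chi_n+\frac12)},\qquad\hat w_{n+1}=\big(1+i\omega_n(\chi_n-\tfrac12)\big)\hat y_n\tag{4.2}$$

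define an invertible orbit step, with $\hat u_n=i\omega_n\hat y_n$ and $\hat h_n=\chi_n\hat u_n$.

Outside $2N<n\le6N$, take $\chi_n=1/2$. Then $Q_\mu=\delta\mu\hat s_n^2/2$. Inside this range, put $k=k_0+6N-n$ and take

$$\chi_n=\chi^{(k)}:=\nu\left(\frac2{\beta+z}-1\right),\qquad z=2\nu k\omega^2.$$

By (3.3), the integrand of $Q_\mu$ is then

$$(1+r)\nu\,\frac{2(\beta+z)-(\beta+z)^2-\beta}{(\beta+z)^2}\,|\hat u_n|^2.\tag{4.3}$$

The functions $\chi_n$ are uniformly bounded, so $\hat s_n\asymp\|\hat u_n\|$. The factor $1+i\omega_n(\chi_n-\frac12)$ is uniformly bounded too. Hence (4.2) gives $|\hat u_{n+1}|\le M|\hat u_n|$ pointwise.

**Step 2.** We verify the inequality for $Q_\mu$ inside the range.

Define

$$\Pi_k(\omega)=\prod_{m=1}^k\frac{1+\omega^2(\chi^{(m)}+\frac12)^2}{1+\omega^2(\chi^{(m)}-\frac12)^2}.$$

Determine the orbit by $\hat w_{6N}=\sqrt{\Pi_{k_0}}$. Then $|\hat w_n|^2=\Pi_k$ and $|\hat u_n|^2=\omega^2\Pi_k(1+O(\omega^2))$ for $2N<n\le6N$. A Riemann sum gives

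$$\ln\Pi_k=\sum_{m\le k}\big(2\chi^{(m)}\omega^2+O(\omega^4)\big)=2\ln(1+z/\beta)-z+O\big(\omega^2(1+z)\big).$$

Choose $\omega_0$ so small that $\Pi_k\le Me^{-z/2}$.

Put $\sigma=1-\beta'$, and first integrate over all of $(0,\omega_0)$. Substituting $z=2\nu k\omega^2$ and using dominated convergence, we find that $k^\sigma\|\hat u_n\|^2$ has a finite positive limit as $k\to\infty$. By (4.3), $k^\sigma Q_\mu$ tends to a positive multiple of

$$\int_0^\infty\big(2(\beta+z)-(\beta+z)^2-\beta\big)z^{\sigma-1}e^{-z}\,dz=\Gamma(\sigma)(\beta+\sigma)(1-\beta-\sigma).$$

This is positive because $\beta'>\beta$. For a sufficiently large $k_0$, both integrals are therefore $\asymp k^{-\sigma}$ whenever $k\ge k_0$.

Deleting $(0,\epsilon N^{-1/2})$ changes them by $O(\epsilon^{2\sigma}N^{-\sigma})$. Since $k\le(k_0+4)N$, a sufficiently small $\epsilon$ preserves these estimates. Thus $Q_\mu\ge c\hat s_n^2$ and $\hat s_{6N}\ge c$.

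**Step 3.** We assemble the blocks.

At $n=2N+1$ we have $k\ge4N$. Since $\nu\ge1/2$, this gives $|\hat w_{2N+1}|^2\le Me^{-2N\omega^2}$. Going backwards to $n=1$ multiplies this quantity by

$$\prod_{n\le2N}(1+\omega_n^2)\le e^{2N\omega^2}.$$

Hence $|\hat w_1|\le M$ pointwise, and $\|\hat w_1\|^2\le MN^{\beta'}$.

Multiply the orbit in block $j$ by $N_j^{-\beta'/2}/j$ and take the orthogonal sum. The initial vector has finite norm, the operator is bounded, and the required inequalities pass to the sum. ∎

**Theorem 4.1** Fix $\mu,\delta,\lambda_1$ and $\{p_n\}$. In each case below, there is a solvable variational inequality on a closed subspace $C$ of a separable Hilbert space $H$, together with a starting point $w_1\in H$, for which Algorithm 3.1 with $\bar\lambda=\infty$ behaves as stated. The operator is Lipschitz on $H$, and $f(\cdot,y)$ is weakly continuous on $C$ for each $y\in C$.

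(i) For any $\theta>r/(1+r)$, the problem is monotone on $C$ and $\limsup n^\theta\|w_n-y_n\|=\infty$.

(ii) If $p_n\ge n^{-1}\exp\sqrt{\kappa\ln n}$ for all large $n$, where $\kappa>\kappa^*$, the problem is monotone on $C$ and $\{w_n\}$ is unbounded.

(iii) If $\sum p_n=\infty$, the problem is pseudomonotone on $C$ and $\{w_n\}$ is unbounded.

**Proof** We apply Lemma 4.1 three times. In the first two problems $A$ is skew-adjoint. By Lemma 4.1(i), the bifunction is then monotone and weakly continuous in its first variable on $C$, and $0$ is a solution.

**Problem 1.** Take $\lambda_n\equiv\lambda_1$ and $\beta<\beta'<\min\{1,2\theta\}$. Lemmas 4.2 and 4.1 give

$$\|w_{6N_j}-y_{6N_j}\|\ge\zeta_{6N_j}\ge cN_j^{-\beta'/2}/j.$$

This proves (i).

**Problem 2.** Choose $\beta'\in(\beta,1)$ and $\eta$ with $\kappa>\beta'(\rho+\eta)$. Let $m=1$ if $\rho=\ln(1/\mu)$, and let $m=2$ otherwise. An index of type $m$ satisfies

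$$c\le\ln(\lambda_n/\lambda_{n+1})\le m(\rho+\eta).\tag{4.4}$$

Put $\Lambda_j=\frac12\exp\sqrt{\kappa\ln N_j}$. Keep $\lambda_n=\lambda_1$ up to $N_{j_0}$. For each $j\ge j_0$, prescribe the following steps.

- On $[N_j,2N_j]$, raise $\lambda_n$ linearly to $\Lambda_j$.
- Hold it constant up to $6N_j$.
- Take steps of type $m$ while $\lambda_n\ge1$.
- Hold it constant again up to $N_{j+1}$.

By (4.4), the third stage has $O(\ln\Lambda_j)$ steps, and $\lambda_n$ has a positive lower bound independent of $j_0$. For large $j_0$, the stages fit into their intervals, and the increments are at most $\Lambda_j/N_j\le p_n$.

These increments tend to zero uniformly as $j_0\to\infty$. For large $j_0$, every index therefore has one of the three types. Moreover, the orbit of Lemma 4.2 satisfies

$$Q_{\mu_n}=Q_\mu+\tfrac\delta2(\mu_n-\mu)\hat s_n^2\ge c\hat s_n^2.$$

Thus Lemma 4.1 applies. During the third stage, (4.4) gives

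$$\ln\frac{\zeta_{n+1}}{\zeta_n}\ge m\ln\lambda_n-M\ge\frac{\ln^2\lambda_n-\ln^2\lambda_{n+1}}{2(\rho+\eta)}-M.$$

Summing, we find that at the end of this stage

$$\ln\zeta_n\ge\left(\frac\kappa{2(\rho+\eta)}-\frac{\beta'}2-o(1)\right)\ln N_j\longrightarrow\infty.$$

This proves (ii).

**Problem 3.** For $j=1,2,\dots$, use $\lambda_{n+1}=\lambda_n+\min\{p_n,\lambda_n\}$ until an index $n_j$ with $\lambda_{n_j}\ge4^j$ is reached. Then take one step of type 1. Each stage ends because $\sum p_n=\infty$, and $\inf\lambda_n>0$.

In $H_0=\mathbb R$, put

$$\hat u_n=\sum_j2^{-j-|n-n_j|},\qquad\hat w_n=\sum_{i\ge n}\hat u_i,\qquad\hat y_n=\hat w_{n+1}.$$

The sequence $\{\hat u_n\}$ is summable, and its consecutive ratios lie in $[1/2,2]$. Define $A(\hat y_n)=\hat u_n/t_n$ and interpolate linearly. Extend $A$ by a constant to the right of $\hat y_1$, and by zero on $(-\infty,0]$.

Since $\hat y_n-\hat y_{n+1}=\hat u_{n+1}$, the mapping $A$ is Lipschitz. It is positive on $(0,\infty)$ and zero elsewhere, so $A(x)(x'-x)$ is a continuous pseudomonotone bifunction with solution $0$.

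Here $\hat s_n=\hat u_n$ and $\hat Q_n=\delta\mu_n\hat s_n^2/2$. Lemma 4.1 gives

$$\zeta_{n_j+1}\ge c\lambda_{n_j}\hat u_{n_j}\ge c\,2^j.$$

This proves (iii). ∎

**Remark 4.1** For fixed $\mu$, the number $r$ equals $1-\mu$ at $\delta=1$. Its maximum is $\sqrt{(1-\mu)/(1+\mu)}$, attained at $\delta=1/(1+\mu)$. The pairs $(\mu,\delta)=(0.9,0.2)$ and $(0.3,0.8)$ used in the experiments of [7] give Algorithm 3.1 worst-case exponents of about $0.153$ and $0.423$.

## 5 Conclusions

For Lipschitz variational inequalities that are monotone on the feasible set, we determined the critical growth constant $\kappa^*$ and the last-iterate exponent $r/(1+r)$ of the damped adaptive subgradient extragradient iteration. Summability of the increments can therefore be relaxed for monotone problems. For pseudomonotone problems and uncapped steps, it is necessary.

The examples are infinite-dimensional, start outside $C$ and concern the iteration without viscosity. We do not settle the borderline case $\kappa=\kappa^*$, the optimal constants for general bifunctions or for operators monotone on all of $H$, or the effect of a nontrivial fixed point mapping.
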